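\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Xp}{X_{\bullet}}
\newcommand{\Yp}{Y_{\bullet}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Go}{\Gamma_{\eps}^{\bullet}}
\newcommand{\Gh}{\widehat{\Gamma}_{\eps}^{\bullet}}

\begin{document}

\title{Consistency of plug-in confidence sets:\\ a proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a classifier is allowed to abstain, one wants to know how often it will do so.
Denis and Hebiri showed that a plug-in rule calibrated on unlabeled data asymptotically
classifies a prescribed proportion of the examples, and that its risk tends to the oracle
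risk, at an explicit rate under a margin condition. We prove their theorem in about one page.
The new example is pooled with the unlabeled sample, and we count the points of the pool at
which the rule and the oracle disagree. The only concentration tool is the variance of a
binomial variable. The same viewpoint sharpens both rates of the theorem.

\medskip
\noindent{\it Keywords:} classification with reject option, plug-in confidence sets,
exchangeability.
\end{abstract}

\section{Introduction}

In binary classification, a label $Y\in\{0,1\}$ has to be guessed from a feature $X$.
Where $\eta^*(x)=\mathbb{P}(Y=1|X=x)$ is near $1/2$, every guess is unreliable, and giving
no answer may be preferable. This is {\it classification with reject option}~\cite{Ch70,HW06}.
Denis and Hebiri~\cite{DH15} fix in advance the proportion $\eps$ of examples to be classified.
They estimate $\eta^*$ from labeled data, and they classify a new example when its estimated
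score ranks high enough within an unlabeled sample. Their main theorem gives the consistency
of this procedure, with rates of convergence. Two lines of work bear on its proof.

i) The first is the analysis of plug-in rules. When the threshold is known, such a rule can
depart from the oracle only where the estimation error reaches the distance to the
threshold~\cite{HW06,AT07}. Here the threshold is estimated as well. To deal with this, the
proof in~\cite{DH15} introduces an intermediate confidence set, built on the true distribution
of the estimated score. It is compared with the oracle through an excess risk identity and a
case analysis over six events (Propositions~1 and~4 there), and with the actual procedure
through the Dvoretzky--Kiefer--Wolfowitz inequality and a peeling lemma. Related analyses
exist for multiclass problems~\cite{DH17,CDH21} and for regression~\cite{DHZ20}.
In the binary case, \cite{SGJ19} studies a different, randomized rule under smoothness
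assumptions, and \cite{NRR24} studies the plug-in rule with an infinite calibration sample.
We know of no later proof of the theorem of~\cite{DH15} in its full generality.

ii) The second is conformal prediction~\cite{VGS05}. It exploits the fact that the rank of a
new score among exchangeable, distinct scores is uniform. This standard argument gives the
probability of classifying, but does not by itself compare the procedure with the oracle.

We use exchangeability for that comparison too. Once the new example is added to the
unlabeled sample, the procedure simply selects a fixed number of top scores. We then set
aside the points where the estimation error reaches the distance to the oracle threshold.
Among the remaining points, the two selections are nested, so that it is enough to compare
their sizes. No intermediate confidence set, excess risk identity, uniform deviation
inequality or peeling is needed.

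The rank argument and the choice of the points to set aside are borrowed from the works above.
Two further ideas have precedents. Level sets of the estimated score are compared through
their probabilities in the proof of~\cite[Proposition~4]{DH15}, and the disagreement with
the oracle is an analogue of the Hamming risk of~\cite{CDH21}. Our contribution is to make
this comparison on the pooled sample, where a single count handles both sources of error.

Sections~\ref{sec:oracle} and~\ref{sec:plugin} recall the oracle and the procedure and state
the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix, where
Sections~\ref{proof:key} and~\ref{proof:main} form the entire proof of the theorem.

\bigskip

\noindent{\it Notation:} The pair $(X,Y)$ has law $\mathbb{P}$ on $\mathcal{X}\times\{0,1\}$,
and $(\Xp,\Yp)$ is a copy of it, independent of all the data. The Bayes classifier is
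$s^*=\1_{\{\eta^*\geq 1/2\}}$ and the score is
$f^*=\max\{\eta^*,1-\eta^*\}=1/2+|\eta^*-1/2|$. We write $\#S$ for the cardinality of a set
$S$ and $\triangle$ for the symmetric difference. A confidence set is a measurable map $\Gamma$
from $\mathcal{X}$ to $\{\{0\},\{1\},\{0,1\}\}$, the value $\{0,1\}$ meaning rejection.
Its risk is
\[
\mathcal{R}(\Gamma)=\mathbb{P}\left(\Yp\notin\Gamma(\Xp)\mid \#\Gamma(\Xp)=1\right).
\]
Probabilities and expectations over all the random variables, data included, are written
$\bP$ and $\bE$. The level $\eps\in\,]0,1]$ is arbitrary and fixed.

\section{$\eps$-confidence sets}
\label{sec:oracle}

Let $F_f^*$ be the distribution function of $f^*(X)$. The oracle of~\cite{DH15} is the
following.

\begin{definition}
The $\eps$-confidence set is given by $\Go(x)=\{s^*(x)\}$ if $F_f^*(f^*(x))\geq 1-\eps$,
and by $\Go(x)=\{0,1\}$ otherwise.
\end{definition}

As in~\cite{DH15}, we assume:
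\begin{itemize}
\item[{\bf (A1)}] {\it The function $F_f^*$ is continuous.}
\end{itemize}
Put $\alpha_\eps=\min\{t\geq 1/2: F_f^*(t)\geq 1-\eps\}$. This is the $(1-\eps)$-quantile of
$f^*(X)$ if $\eps<1$, and $\alpha_1=1/2$. The oracle classifies $x$ exactly when
$f^*(x)\geq\alpha_\eps$, and (A1) gives $\mathbb{P}(f^*(X)\geq\alpha_\eps)=\eps$.

\section{Plug-in $\eps$-confidence sets}
\label{sec:plugin}

\subsection{Definition of the procedure}

Let $\hat\eta$ be an estimator of $\eta^*$ computed from a sample $\mathcal{D}_n$ of $n$
independent copies of $(X,Y)$. Set $\hat s=\1_{\{\hat\eta\geq1/2\}}$ and
$\hat f=\max\{\hat\eta,1-\hat\eta\}$, so that $|\hat f-f^*|\leq|\hat\eta-\eta^*|$.
Let $X_1,\ldots,X_N$, with $N\geq1$, be independent copies of $X$, independent of
$\mathcal{D}_n$, and let
$\hat F_{\hat f}(t)=N^{-1}\sum_{i=1}^N\1_{\{\hat f(X_i)\leq t\}}$.

\begin{definition}
The plug-in $\eps$-confidence set is given by $\Gh(x)=\{\hat s(x)\}$ if
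$\hat F_{\hat f}(\hat f(x))\geq1-\eps$, and by $\Gh(x)=\{0,1\}$ otherwise.
\end{definition}

Its probability of classifying and its risk are
\[
p_{n,N}=\bP\left(\hat F_{\hat f}(\hat f(\Xp))\geq1-\eps\right),\qquad
\mathbf{R}(\Gh)=\bP\left(\hat s(\Xp)\neq\Yp\;\middle|\;
\hat F_{\hat f}(\hat f(\Xp))\geq1-\eps\right).
\]
The second standing assumption of~\cite{DH15}, to which we return in Section~\ref{sec:A2}, is:
\begin{itemize}
\item[{\bf (A2)}] {\it The distribution function
$F_{\hat f}(t)=\bP(\hat f(\Xp)\leq t\mid\mathcal{D}_n)$ is almost surely continuous.}
\end{itemize}

\subsection{Theoretical performance}

The estimator enters the analysis through one number,
\[
\beta_n=\bP\left(|\hat\eta(\Xp)-\eta^*(\Xp)|\geq|f^*(\Xp)-\alpha_\eps|\right).
\]

\begin{proposition}
\label{prop:key}
Under (A1) and (A2), for all $n$ and $N$,
\begin{equation}
\label{eq:level}
|p_{n,N}-\eps|\leq\frac{1}{N+1}
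\end{equation}
and
\begin{equation}
\label{eq:key}
\eps\,\bigl|\mathbf{R}(\Gh)-\mathcal{R}(\Go)\bigr|
\;\leq\;\bP\left(\Gh(\Xp)\neq\Go(\Xp)\right)
\;\leq\;2\beta_n+\frac{1}{\sqrt{N+1}}.
\end{equation}
\end{proposition}

Bounding $\beta_n$ then takes a few lines, and gives the theorem of Denis and Hebiri.

\begin{theorem}[{\cite[Theorem~1]{DH15}}]
\label{thm:main}
Suppose that (A1) and (A2) hold.
\begin{enumerate}
\item If $\hat\eta(\Xp)\to\eta^*(\Xp)$ in probability as $n\to\infty$, then
$p_{n,N}\to\eps$ and $\mathbf{R}(\Gh)-\mathcal{R}(\Go)\to0$ as $n,N\to\infty$.
\item Suppose that, for positive constants $C_1,C_2,C_3,\gamma_\eps$ and positive numbers
$a_n\to\infty$,
\begin{align}
\bP\left(|f^*(X)-\alpha_\eps|\leq t\right)&\leq C_1t^{\gamma_\eps},
&&t>0,\label{eq:margin}\\
\bP\left(|\hat\eta(x)-\eta^*(x)|\geq t\right)&\leq C_2\exp(-C_3a_nt^2),
&&t>0,\ x\in\mathcal{X}.\label{eq:dev}
\end{align}
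Then
\[
p_{n,N}=\eps+O(N^{-1/2})\qquad\text{and}\qquad
\mathbf{R}(\Gh)-\mathcal{R}(\Go)=O(a_n^{-\gamma_\eps/2})+O(N^{-1/2}).
\]
\end{enumerate}
\end{theorem}

Here and below, the implied constants depend on neither $n$ nor $N$.
Note that~\eqref{eq:level} improves the first rate to $O(N^{-1})$. The second rate also
improves if each disagreement is weighted by its cost. This complement is not used in the
proof of the theorem.

\begin{proposition}
\label{prop:fast}
Under the assumptions of the second part of Theorem~\ref{thm:main},
\[
\mathbf{R}(\Gh)-\mathcal{R}(\Go)=O(a_n^{-(1+\gamma_\eps)/2})+O(N^{-1/2}).
\]
\end{proposition}

The exponent $(1+\gamma_\eps)/2$ is the one obtained in~\cite{AT07} for a known threshold.
With an estimated threshold, rates of this type appear in~\cite{SGJ19,DHZ20,CDH21}, with
logarithmic factors and under smoothness assumptions.

\subsection{Importance of Assumption (A2)}
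\label{sec:A2}

The statement of (A2) in~\cite{DH15} does not mention the conditioning on $\mathcal{D}_n$,
and one display in its appendix averages over $\mathcal{D}_n$. However, the
Dvoretzky--Kiefer--Wolfowitz step there uses the conditional distribution function, and the
conditioning is explicit in~\cite{DH17,DHZ20}.

In fact, the second part of the theorem is false if only the averaged distribution function
is continuous. Let $X$ be uniform on $[1/2,1[$, $\eta^*(x)=x$ and $\eps=1/2$. Take
$\hat\eta(x)=(\lfloor2nx\rfloor+2X'-1)/(2n)$, where $X'$ is the first feature in
$\mathcal{D}_n$. The unconditional law of $\hat f(\Xp)$ is uniform on $[1/2,1[$.
Condition~\eqref{eq:margin} holds with $\gamma_\eps=1$, and~\eqref{eq:dev} holds with
$a_n=n^2$ because $|\hat\eta-\eta^*|\leq1/(2n)$. As $N\to\infty$,
$\hat F_{\hat f}(\hat f(\Xp))$ converges almost surely to a variable uniform on
$\{1/n,2/n,\ldots,1\}$. For every odd $n$ we thus get $p_{n,N}\to\eps+1/(2n)$, which rules
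out $p_{n,N}=\eps+O(N^{-1/2})$.

For the first part of the theorem, the distinction does not matter.

\begin{proposition}
\label{prop:ties}
The first part of Theorem~\ref{thm:main} holds without (A2).
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

The behavior of the plug-in $\eps$-confidence set is governed by a deterministic inequality
between subsets of $N+1$ points. The labeled sample contributes the number of badly estimated
points, and the unlabeled sample contributes a binomial fluctuation. At no stage does the
estimated threshold have to be located. It would be natural to try the same count on
multiclass confidence sets, where each point carries several dependent scores.

\section{Appendix}

Throughout, $X_0=\Xp$, indices range over $\{0,\ldots,N\}$, and
\[
f_i=f^*(X_i),\qquad \hat f_i=\hat f(X_i),\qquad
\delta_i=|\hat\eta(X_i)-\eta^*(X_i)|,\qquad m_i=|f_i-\alpha_\eps|.
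\]

\subsection{Proof of Proposition~\ref{prop:key}}
\label{proof:key}

Consider the indices selected by the oracle, those selected by the procedure, the badly
estimated ones, and the disagreements:
\begin{align*}
A&=\{i: f_i\geq\alpha_\eps\}, &
\hat A&=\bigl\{i:\#\{j:\hat f_j>\hat f_i\}\leq N\eps\bigr\},\\
B&=\{i:\delta_i\geq m_i\}, &
D&=(A\triangle\hat A)\cup\{i\in A:\hat s(X_i)\neq s^*(X_i)\}.
\end{align*}
By definition, $\Gh$ classifies $\Xp$ if and only if $0\in\hat A$, and
$\Gh(\Xp)\neq\Go(\Xp)$ if and only if $0\in D$. Also $\bP(0\in B)=\beta_n$.
Given $\mathcal{D}_n$, the points $X_0,\ldots,X_N$ are i.i.d., and the four definitions
treat all indices alike. Hence
\begin{equation}
\label{eq:exch}
\bP(0\in S)=\frac{\bE[\#S]}{N+1}\qquad\text{for } S=A,\hat A,B,D.
\end{equation}

\paragraph{The level.}
By (A2), the scores $\hat f_i$ are almost surely distinct, so $\hat A$ indexes the
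$k=\lfloor N\eps\rfloor+1$ largest of them. Thus $p_{n,N}=k/(N+1)$.
Since $|k-(N+1)\eps|\leq1$, we obtain~\eqref{eq:level}.

\paragraph{The count.}
Let $i\notin B$. Then $|\hat f_i-f_i|<|f_i-\alpha_\eps|$, so $i\in A$ if and only if
$\hat f_i\geq\alpha_\eps$. If moreover $i\in A$, then
$\delta_i<f_i-\alpha_\eps\leq|\eta^*(X_i)-1/2|$, so $\hat s(X_i)=s^*(X_i)$.

By the second fact, $D\setminus B$ is the symmetric difference of $A\setminus B$ and
$\hat A\setminus B$. By the first, each of these two sets has the form
$\{i\notin B:\hat f_i\geq t\}$ for some $t$, so {\it one contains the other}. Therefore
\begin{equation}
\label{eq:count}
\#D\;\leq\;\#B+\bigl|\#(A\setminus B)-\#(\hat A\setminus B)\bigr|
\;\leq\;2\,\#B+\bigl|\#A-\#\hat A\bigr|.
\end{equation}
Now $\#\hat A=k$, and $\#A$ is binomial with parameters $N+1$ and $\eps$, so
\begin{equation}
\label{eq:binom}
\bE|\#A-k|\leq\sqrt{\bE(\#A-k)^2}\leq\sqrt{(N+1)/4+1}\leq\sqrt{N+1}.
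\end{equation}
Taking expectations in~\eqref{eq:count} and using~\eqref{eq:exch} gives the second
inequality in~\eqref{eq:key}.

\paragraph{The risk.}
Let $r=\mathbf{R}(\Gh)$ and, for an output $G\in\{\{0\},\{1\},\{0,1\}\}$, let
$\varphi(G)=\1_{\{\Yp\notin G\}}-r\1_{\{\#G=1\}}$. The definitions of the two risks read
\[
\bE\,\varphi(\Gh(\Xp))=0,\qquad
\bE\,\varphi(\Go(\Xp))=\eps\left(\mathcal{R}(\Go)-r\right).
\]
Since $\varphi$ takes values in $[-r,1-r]$, an interval of length one, these expectations
differ by at most $\bP(\Gh(\Xp)\neq\Go(\Xp))$. This is the first inequality
in~\eqref{eq:key}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

By Proposition~\ref{prop:key}, it suffices to show that $\beta_n\to0$ in the first case and
that $\beta_n=O(a_n^{-\gamma_\eps/2})$ in the second. Note that $m_0>0$ almost surely, by (A1).

\smallskip
\noindent 1. For every $t>0$ we have $\beta_n\leq\bP(\delta_0\geq t)+\bP(m_0\leq t)$.
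Let $n\to\infty$, and then $t\to0$.

\smallskip
\noindent 2. Conditioning on $X_0$ and applying~\eqref{eq:dev} with $t=m_0$ gives
$\beta_n\leq C_2\,\bE\,e^{-C_3a_nm_0^2}$. For every $\lambda>0$, \eqref{eq:margin} yields
\begin{equation}
\label{eq:laplace}
\bE\,e^{-\lambda m_0^2}=\int_0^\infty e^{-u}\,\bP(\lambda m_0^2\leq u)\,du
\leq C_1\lambda^{-\gamma_\eps/2}\int_0^\infty u^{\gamma_\eps/2}e^{-u}\,du.
\end{equation}
The last integral is finite, and we take $\lambda=C_3a_n$. \qed

\subsection{Proof of Proposition~\ref{prop:fast}}

We replace the count by an exchange argument. Let $q_i=\eta^*(X_i)$ if $\hat s(X_i)=1$, and
$q_i=1-\eta^*(X_i)$ otherwise. This is the probability that $\hat s$ is correct at $X_i$.
It satisfies $q_i\leq f_i$ and $|q_i-\hat f_i|=\delta_i$.
Put $w_i=2\delta_i\1_{\{2\delta_i\geq m_i\}}$.

Let $i\in A\cap\hat A$. If $\hat s(X_i)=s^*(X_i)$, then $f_i-q_i=0$. If not, then
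$m_i\leq f_i-1/2\leq\delta_i$ and $f_i-q_i=2f_i-1$. In both cases $0\leq f_i-q_i\leq w_i$.

Let $i\in A\setminus\hat A$ and $j\in\hat A\setminus A$. Then $\hat f_i\leq\hat f_j$, so
\[
m_i+m_j=f_i-f_j\leq f_i-q_j\leq\delta_i+\delta_j.
\]
If $l\in\{i,j\}$ is an index with the larger $\delta_l$, it follows that $w_l=2\delta_l$.
Hence $0\leq f_i-q_j\leq w_i+w_j$.

Pair the elements of $A\setminus\hat A$ with those of $\hat A\setminus A$ until one of the
two sets is exhausted. Exactly $|\#A-k|$ of them are left over, and $f_i,q_i\in[0,1]$. Thus
\[
\Bigl|\sum_{i\in A}f_i-\sum_{j\in\hat A}q_j\Bigr|\leq\sum_{i=0}^Nw_i+|\#A-k|.
\]
By exchangeability, the two sums on the left have expectations
$(N+1)\eps(1-\mathcal{R}(\Go))$ and $k(1-\mathbf{R}(\Gh))$.
Using $|k-(N+1)\eps|\leq1$ and~\eqref{eq:binom}, we get
\[
\eps\,\bigl|\mathbf{R}(\Gh)-\mathcal{R}(\Go)\bigr|\leq\bE\,w_0+\frac{2}{\sqrt{N+1}}.
\]
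Let $\lambda=C_3a_n$. Integrating~\eqref{eq:dev} gives
$\bE[\delta_0^2\mid X_0]\leq C_2/\lambda$. The Cauchy--Schwarz inequality
and~\eqref{eq:dev} then give
$\bE[w_0\mid X_0]\leq2C_2\lambda^{-1/2}e^{-\lambda m_0^2/8}$.
Applying~\eqref{eq:laplace} to $\lambda/8$, we conclude that
$\bE\,w_0=O(a_n^{-(1+\gamma_\eps)/2})$. \qed

\subsection{Proof of Proposition~\ref{prop:ties}}

In Section~\ref{proof:key}, (A2) served only to show that $\#\hat A=k$. In general,
$\hat A$ indexes the scores that are at least as large as the $k$-th largest one.
So $\#\hat A=k+L$ with $L\geq0$, and at least $L+1$ scores are equal. Counting ordered
pairs of indices with equal scores gives $\bE L^2\leq(N+1)^2\tau_n$, where
$\tau_n=\bP(\hat f_0=\hat f_1)$. Hence~\eqref{eq:level} and~\eqref{eq:key} remain true with
$\sqrt{\tau_n}$ added to their last terms. For every $t>0$,
\[
\tau_n\leq2\,\bP(\delta_0\geq t)+\bP(|f_0-f_1|\leq2t),
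\]
and $\bP(f_0=f_1)=0$ by (A1). Letting $n\to\infty$ and then $t\to0$ shows that
$\tau_n\to0$. Finally, $\beta_n\to0$ as in Section~\ref{proof:main}. \qed

\end{document}
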